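# Confidence Bands for the Shapes of Many Functional Parameters in Distribution Regression under Nearly Linear Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In logistic distribution regression, each of $p\gg n$ covariates has a coefficient curve indexed by the threshold. Existing simultaneous confidence bands for these curves need the sparsity $s$ to be below $\sqrt n$. We ask which features of the curves are subject to this barrier. Up to a logarithmic factor, the answer is one number per curve, its level. Suppose that some continuous covariate is relevant and that the covariate support is nondegenerate. Then the shapes of all curves, meaning their differences between thresholds, can be estimated uniformly at the rate $\sqrt{\log p/n}$ whenever $s\le n^{1-\eta}$ for some $\eta>0$. For $p\ge n^3$ this condition is also necessary, while no estimator of a level has error of smaller order than $s\log p/n$. We determine the minimax rate for any number of shape contrasts. We also construct asymptotically exact multiplier bootstrap bands, in whose growth condition the number of nonconstant curves replaces $s$. The procedure uses only convex programs and requires no sparsity of auxiliary regressions.

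## 1. Introduction

A sparse regression can be estimated consistently when the number $s$ of relevant covariates is almost as large as the sample size $n$. Root-$n$ inference on a coefficient, in contrast, generally requires $s$ to be below $\sqrt n$ [7, 8]. The same restriction appears in the theory for functional parameters. Belloni, Chernozhukov, Chetverikov and Wei [2] study the distribution regression model [11]

$$
\mathrm P(Y\le u\mid X)=\Lambda(X'\theta_u),\qquad u\in[0,1],\tag{1.1}
$$

where $\Lambda$ is the logistic distribution function and $X\in\mathbb R^p$. They construct simultaneous bands for many curves $u\mapsto\theta_{uj}$. Their conditions imply $s^2\log^3(p\vee n)=o(n)$, where $s$ also bounds the sparsity of a continuum of weighted regressions among the covariates.

A curve has many features, and one often fits it to learn how an effect changes across the distribution. The empirical application in [2], for instance, concludes that the effect of time in office on presidential approval depends on the threshold. Such a conclusion concerns only the contrasts $\theta_{uj}-\theta_{vj}$, which we call the *shape* of curve $j$. It does not involve the *level* $\theta_{0j}$. This suggests a question: **does the $\sqrt n$ barrier apply to the whole curve, or only to its level?**

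Let $r$ be the number of nonconstant curves. Under the conditions of Section 2.4, with $4\le r\le s\le n^{1-\eta}$ and $p\ge n^3$, we obtain the following answer.

| Target | Order of the minimax error, in the maximum norm |
|---|---|
| One level | at least $s\log p/n$ |
| The contrasts $\theta_{1j}-\theta_{0j}$ of $\tilde p$ curves | $\sqrt{\log(2\tilde p)/n}+\min\{r\log p/n,\ \sqrt{\log p/n}\}$ |
| All contrasts of all curves | $\sqrt{\log p/n}$ |

The last two rates do not depend on $s$. If $s=n^{0.9}$, a level cannot be located to within $n^{-0.1}$, yet every shape can be estimated at the parametric rate for $p$ parameters. The range $s\le n^{1-\eta}$ cannot be extended.

The source of the improvement is that an error in the level shifts the index by the same amount at every threshold. Let $F=\Lambda(U)$ be a fitted probability, and let the true index be $U+z$. With $\zeta=e^z-1$,

$$
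\frac{\Lambda(U+z)-F}{F(1-F)}=\frac{\zeta}{1+\zeta F}=\zeta-\zeta^2F+\zeta^3F^2-\cdots.\tag{1.2}
$$

Take the residuals of a *single observation* at several thresholds, and project out the polynomials of degree below $k$ in its fitted probabilities. By (1.2), the level error then contributes only $O(|z|^{k+1})$. A continuum of thresholds lets us take $k$ as large as we wish.

Three more arguments turn this identity into a theorem. First, we show that the projection preserves information about every shape, uniformly in $p$, if one continuous direction of $X$ is relevant. Second, we remove the product of the level error and the shape error, which survives the projection. We estimate its coefficient and debias it repeatedly, and the corrections telescope. Third, we use the monotonicity of (1.1) in $u$, which bounds the $\ell_1$ norm of every contrast by a constant. Section 2 develops these steps, and Section 3 gives the lower bounds.

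Scores orthogonal to higher order go back to the projected scores of Waterman and Lindsay [24] and were introduced into debiased machine learning by Mackey, Syrgkanis and Zadik [20]. Recent developments include [4, 12, 17]. The closest construction is that of Bonhomme, Jochmans and Weidner [5, 6], who obtain orthogonality of any order for fixed effects in likelihood models. Our projection is an instance of their principle, with the level error acting as a fixed effect. Their targets are low-dimensional, whereas ours are $p\gg n$ functions that must themselves be regularized. Our balancing weights follow [1, 16]. The link between monotonicity and $\ell_1$ constraints is known in quantile regression [3, 22]. Faletto and Bien [14] penalize differences across thresholds in ordinal regression and prove consistency. Inference on a transformation parameter is studied in [18], and tests of equality across thresholds for network data in [21]. To our knowledge, the separation between levels and shapes, and the rates above for shapes, are new.

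We write $a_n=p\vee n$ and $\mu_n=(\log a_n/n)^{1/2}$, and **assume throughout that $\log a_n=n^{o(1)}$**. Norms and inner products of matrices are entrywise, $\|\cdot\|$ is the Euclidean norm, and $\circ$ is the coordinatewise product.

## 2. Confidence Regions for Shapes of Functional Parameters

### 2.1. Model

We observe $n$ independent copies of $(Y,X)\sim P$, where (1.1) holds and $X_1=1$. Targets and controls are both included in $X$. Fix $\delta\in(0,1/2]$, and define

$$
\vartheta_{\iota}=\theta_u-\theta_v,\qquad \iota=(v,u)\in\mathcal I:=\{(v,u)\in[0,1]^2:u-v\ge\delta\}.
$$

Every difference $\theta_u-\theta_v$ is a signed sum of at most three such contrasts, so uniform rates over $\mathcal I$ extend to all pairs. The curves of interest form a set $J\subset\{1,\dots,p\}$ of size $\tilde p$.

### 2.2. Score Functions Orthogonal to Any Order

Fix $\iota=(v,u)$ and an integer $k\ge2$. Put $m=k^2$ and $u_l=v+l(u-v)/m$ for $l=0,\dots,m$. Let $\mathcal H$ be the space of $(m+1)\times p$ matrices whose row number $0$ vanishes. Let $\Theta\in\mathcal H$ have rows $\theta_{u_l}-\theta_{u_0}$, so that $\vartheta_{\iota j}=\Theta_{mj}$. For $w\in\mathbb R^{m+1}$, write $w\otimes X$ for $wX'$ with row $0$ set to zero. Then $\langle w\otimes X,G\rangle=w'GX$ for $G\in\mathcal H$.

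Given a trial value $(b,H)$ of $(\theta_{u_0},\Theta)$, define

$$
U_l=X'b+(HX)_l,\qquad F_l=\Lambda(U_l),\qquad R_l=\frac{1\{Y\le u_l\}-F_l}{F_l(1-F_l)}.
$$

The true index at $u_l$ is $U_l+Z+W_l$, where

$$
Z=X'(\theta_{u_0}-b),\qquad W=(\Theta-H)X
$$

are the level error and the shape error.

For a constant $K$, let $\mathcal T$ be the set of $U\in[-K,K]^{m+1}$ with $U_l-U_{l-1}\ge1/K$ for all $l\ge1$. If $U\in\mathcal T$, let $\Pi$ be the orthogonal projector onto the orthogonal complement of $\{(q(F_l))_{l=0}^m:\deg q<k\}$. Let $\widehat q$ be the least squares polynomial of degree below $k$ for the points $(F_l,R_l)$, and put

$$
\kappa_l=\frac{d}{dx}\{x(1-x)\widehat q(x)\}\Big|_{x=F_l}.
$$

If $U\notin\mathcal T$, put $\Pi=0$ and $\kappa=0$. Both $\Pi R$ and $\kappa$ are bounded.

**Lemma 2.1 (Orthogonality of order $k$).** *Let $\bar\kappa=\mathrm E[\kappa\mid X]$. There is $C=C(k,K)$ such that, when $|Z|+\|W\|\le1$,*

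$$
\|\bar\kappa\|\le C(|Z|+\|W\|),\qquad
\big\|\mathrm E[\Pi R\mid X]-\Pi(W+\bar\kappa\circ W)\big\|\le C(|Z|^{k+1}+\|W\|^2).
$$

Thus $\Pi R$ approximately follows a linear regression with coefficient $\Theta-H$. The interaction between level and shape errors is $\bar\kappa\circ W$, and $\kappa$ is an observable unbiased estimate of its coefficient.

### 2.3. Estimation by Repeated Debiasing

Fix $\eta\in(0,1)$ and take $k=\lceil6/\eta\rceil$. Form disjoint folds $I_0,\dots,I_{2k}$ of size $N=\lfloor n/(2k+1)\rfloor$, and let $\mathbb E_t$ denote the average over $I_t$. Below, $A\geq1$ is a tuning constant and $C_1$ is the constant of Section 2.4.

**Algorithm 1.** For each $\iota=(v,u)$, round $v$ down and $u$ up to multiples of $1/n$. Then, for each $j$:

*Step 1.* For each $l$, let $\widetilde\theta_{u_l}$ minimize $\mathbb E_0[\log(1+e^{X'\theta})-1\{Y\le u_l\}X'\theta]$ subject to $\|\theta\|\le C_1$ and $\|\theta\|_1\le C_1n^{(1-\eta)/2}$. Put $b=\widetilde\theta_{u_0}$, and let $H^0$ have rows $\widetilde\theta_{u_l}-b$.

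*Step 2.* For $t=1,\dots,k$, evaluate $R$ and $\Pi$ at $(b,H^{t-1})$ and compute

$$
H^t\in\arg\min_{H\in\mathcal H}\ \tfrac12\mathbb E_t\big\|\Pi\{R-(H-H^{t-1})X\}\big\|^2+A\mu_n\|H\|_1.
$$

*Step 3.* From now on, evaluate $R$, $\Pi$ and $\kappa$ at $(b,H^k)$. Let $\Gamma^{k+1}\in\mathcal H$ have entry one at $(m,j)$ and zeros elsewhere. For $t=k+1,\dots,2k$, choose $w_i\in\operatorname{range}(\Pi_i)$, $i\in I_t$, to minimize $\mathbb E_t\|w\|^4$ subject to

$$
\|\mathbb E_t[w\otimes X]-\Gamma^t\|_\infty\le A\mu_n\|\Gamma^t\|.\tag{2.1}
$$

Use zero weights if this is infeasible. Obtain $\Gamma^{t+1}$ from $-\mathbb E_t[(w\circ\kappa)\otimes X]$ by setting to zero all entries of absolute value at most $A\mu_n\|\Gamma^t\|$.

*Step 4.* Report $\check\vartheta_{\iota j}=H^k_{mj}+\sum_{t=k+1}^{2k}\mathbb E_t[w'R]$.

The term with $t=k+1$ is an ordinary debiasing correction. Each later term estimates the interaction bias left by its predecessor.

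### 2.4. Regularity Conditions

Let $c_1$ and $C_1$ be fixed positive constants.

**Assumption 2.1 (Covariates).** For every unit vector $h$, $\mathrm E(X'h)^2\ge c_1$ and $\mathrm E\exp\{(X'h)^2/C_1^2\}\le2$.

**Assumption 2.2 (Parameters).** For $0\le v\le u\le1$, we have $\|\theta_u\|\le C_1$, $\|\theta_u-\theta_v\|\le C_1(u-v)$, and $X'(\theta_u-\theta_v)\ge c_1(u-v)$ almost surely.

**Assumption 2.3 (A relevant continuous direction).** There is a unit vector $\nu$ such that $\nu'\theta_u\ge c_1$ for all $u$, and $\nu'X$ has a conditional density bounded by $C_1$ given $X-\nu\nu'X$.

**Assumption 2.4 (Sparsity).** $\|\theta_u\|_0\le s$ for all $u$, and at most $r$ coefficient curves are nonconstant.

The last part of Assumption 2.2 bounds the conditional density of $Y$ from below on the logit scale. Assumption 2.3 holds if one covariate has a bounded density given the others and a coefficient bounded away from zero. The algorithm does not use $\nu$. In Assumption 2.4 we allow $r=p$.

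The remainder in our expansion depends on a capped $\ell_1$ norm, as in [25], of the contrasts:

$$
\rho_n=\sup_{u,v}\sum_{j=1}^p\big(|\theta_{uj}-\theta_{vj}|\wedge\mu_n\big)\le(r\wedge2s)\mu_n.
$$

The next condition is imposed only where stated.

**Assumption 2.5 (Support).** The closed convex hull of the support of $(X_2,\dots,X_p)$ contains $[-c_1,c_1]^{p-1}$.

This covers centered designs, discrete or continuous, whose support is a product of uniformly nondegenerate sets. It makes $\rho_n$ bounded. To see this, let $d=\theta_u-\theta_v$ with $u>v$. Monotonicity gives $d_1+\sum_{j\ge2}x_jd_j\ge0$ on the convex hull. Taking $x_j=-c_1\operatorname{sign}(d_j)$ yields $c_1\sum_{j\ge2}|d_j|\le d_1\le C_1$. Hence

$$
\rho_n\le C_1(1+1/c_1).\tag{2.2}
$$

### 2.5. Formal Results

We first record that the projection loses only a constant factor of information.

**Lemma 2.2 (Identification of shapes).** *Under Assumptions 2.1–2.3, there are $K$ and $c>0$, depending only on $(c_1,C_1,\delta,k)$, such that whenever $\|b-\theta_{u_0}\|+\|H-\Theta\|\le c$,*

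$$
\mathrm E\|\Pi GX\|^2\ge c\|G\|^2\qquad\text{for all }G\in\mathcal H.
$$

Let $\mathcal F$ be generated by the folds $I_0,\dots,I_k$ and the covariates in $I_{k+1}$. For $i\in I_{k+1}$, use the weights computed for $(\iota,j)$ to define

$$
\psi_{\iota j,i}=w_i'(R_i-\mathrm E[R_i\mid\mathcal F]),\qquad
\sigma_{\iota j}^2=\frac1N\sum_{i\in I_{k+1}}\mathrm E[\psi_{\iota j,i}^2\mid\mathcal F].
$$

Given $\mathcal F$, these scores are centered and independent across $i$. Let $\mathcal P_n$ be any class of laws satisfying Assumptions 2.1–2.4.

**Theorem 2.1 (Uniform Bahadur representation for shapes).** *Suppose that $s\le n^{1-\eta}$. There are positive constants $K,A,c,C$, depending only on $(c_1,C_1,\delta,\eta)$, such that with probability $1-o(1)$, uniformly over $P\in\mathcal P_n$,*

$$
\sup_{\iota\in\mathcal I,\ j\le p}\big|\check\vartheta_{\iota j}-\vartheta_{\iota j}-\mathbb E_{k+1}[\psi_{\iota j}]\big|\le C\mu_n(\rho_n+n^{-\eta/6}),
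$$

*and $c\le\sigma_{\iota j}\le C$ for all $\iota$ and $j$.*

**Corollary 2.1 (Rates of convergence).** *Under the conditions of Theorem 2.1, for any given $\iota\in\mathcal I$,*

$$
\max_{j\in J}|\check\vartheta_{\iota j}-\vartheta_{\iota j}|=O_P\Big(\sqrt{\log(2\tilde p)/n}+\mu_n\rho_n\Big).
$$

*If Assumption 2.5 also holds, then $\mu_n\rho_n\le C\min(r\mu_n^2,\mu_n)$. In that case, whatever the value of $r$,*

$$
\mathrm P\Big(\sup_{\iota\in\mathcal I,\ j\le p}|\check\vartheta_{\iota j}-\vartheta_{\iota j}|\le C\mu_n\Big)\to1.
$$

*Both statements hold uniformly over $P\in\mathcal P_n$.*

For exact coverage, put $\widehat\psi_{\iota j,i}=w_i'R_i$ and $\widehat\sigma_{\iota j}^2=\mathbb E_{k+1}[\widehat\psi_{\iota j}^2]$. Let $g_i$ be independent standard normal multipliers. Define $c_\alpha$ as the conditional $(1-\alpha)$ quantile, given the data, of

$$
\sup_{\iota\in\mathcal I,\ j\in J}\Big|\frac1{\sqrt N\,\widehat\sigma_{\iota j}}\sum_{i\in I_{k+1}}g_i\widehat\psi_{\iota j,i}\Big|.
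$$

**Corollary 2.2 (Simultaneous confidence bands).** *In addition to the conditions of Theorem 2.1, suppose that $\sup_{P\in\mathcal P_n}\rho_n\log a_n\to0$. This holds in particular if $r^2\log^3a_n=o(n)$. Then, uniformly over $P\in\mathcal P_n$,*

$$
\mathrm P\Big(|\check\vartheta_{\iota j}-\vartheta_{\iota j}|\le c_\alpha\widehat\sigma_{\iota j}/\sqrt N\ \text{ for all }\iota\in\mathcal I,\ j\in J\Big)\to1-\alpha.
$$

**Comment 2.1 (Testing homogeneity).** Declare a curve nonconstant when its band excludes zero somewhere. Corollary 2.2 controls the familywise error of this rule. Under proportional odds only the intercept varies, so $r=1$. Taking $J=\{2,\dots,p\}$ therefore gives a test of proportional odds with exact asymptotic size for every $s\le n^{1-\eta}$.

**Comment 2.2 (Comparison of conditions).** The proofs use the bound on $s$ only through $\|\theta_u\|_1\le C_1n^{(1-\eta)/2}$, and they need no sparsity of regressions among the covariates. In other respects our conditions are stronger than those of [2]. We assume exact specification, sub-Gaussian covariates, a lower bound on the density, and Assumption 2.3.

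**Comment 2.3 (Constants).** The constant in Lemma 2.2 comes from a compactness argument, so the theory does not supply a numerical value for $A$. We claim optimal rates, but neither efficiency nor good small-sample performance. Theorem 3.1(iii) below shows that the constants of any procedure must deteriorate as $\eta\downarrow0$.

## 3. Lower Bounds: Levels, Shapes and the Range of Sparsity

Let $\mathcal P_n(s,r)$ contain all laws satisfying Assumptions 2.1–2.5, with $c_1$ sufficiently small and $C_1$ sufficiently large. Call $\tau_n$ a *lower bound* for a parameter $T(P)$ over a class if

$$
\liminf_{n\to\infty}\ \inf_{\widehat T}\ \sup_P\ \mathrm P(\|\widehat T-T(P)\|_\infty\ge\tau_n)\ge1/3.
$$

Here $\widehat T$ may use the full sample, including the exact values of $Y$.

**Theorem 3.1 (Minimax lower bounds).** *Let $p\ge n^3$, $4\le r\le s\le n/\log p$, and $J=\{2,\dots,\tilde p+1\}$ with $1\le\tilde p\le p/2$. Write $\vartheta_J=(\theta_{1j}-\theta_{0j})_{j\in J}$. There is $c>0$ such that the following statements hold over $\mathcal P_n(s,r)$.*

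*(i) $cs\log p/n$ is a lower bound for the level $\theta_{02}$.*

*(ii) $c\big[\sqrt{\log(2\tilde p)/n}+\min\{r\log p/n,\sqrt{\log p/n}\}\big]$ is a lower bound for $\vartheta_J$.*

*(iii) If $s=n^{1-o(1)}$, then $M\sqrt{\log(2\tilde p)/n}$ is a lower bound for $\vartheta_J$ for every fixed $M$.*

*(iv) If Assumption 2.3 is removed from the class, then $cs\log p/n$ is a lower bound for $\theta_{12}-\theta_{02}$.*

Part (i) confirms that the familiar barrier survives when all thresholds are observed. Part (ii) matches Corollary 2.1. Part (iv) shows that Assumption 2.3 cannot simply be dropped. Part (iii) determines the range of sparsity.

**Corollary 3.1 (Exact range of sparsity).** *Let $p\ge n^3$ and $s\ge4$. All contrasts of all curves can be estimated with maximal error $O_P(\sqrt{\log p/n})$, uniformly over $\mathcal P_n(s,p)$, if and only if*

$$
\limsup_{n\to\infty}\frac{\log s}{\log n}<1.
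$$

## Appendix A. Proofs for Section 2

In this appendix $n$ is sufficiently large. Constants, including those implied by $\lesssim$ and $O(\cdot)$, do not depend on $n$, $P$, $\iota$ or $j$.

### Proof of Lemma 2.1

There is nothing to prove if $U\notin\mathcal T$. Otherwise the $F_l$ are separated from each other and from $0$ and $1$, so the linear map $R\mapsto\kappa$ has bounded norm.

With $\zeta=e^z-1$, define

$$
\varphi(x,z)=\frac{\zeta}{1+\zeta x},\qquad q_z(x)=\zeta\sum_{i=0}^{k-1}(-\zeta x)^i.
$$

By (1.2), $\mathrm E[R_l\mid X]=\varphi(F_l,Z+W_l)$. On $[0,1]\times[-1,1]$, the function $\varphi$ is smooth, and $\varphi-q_z=\zeta(-\zeta x)^k/(1+\zeta x)$ is $O(|z|^{k+1})$ together with its derivative in $x$. Direct differentiation gives

$$
\partial_z\varphi=\frac{1+\zeta}{(1+\zeta x)^2}=1+\partial_x\{x(1-x)\varphi\}.
$$

Least squares reproduces $q_Z$ exactly. Therefore

$$
\bar\kappa_l=\partial_z\varphi(F_l,Z)-1+O(|Z|^{k+1}+\|W\|).
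$$

Since $\partial_z\varphi(x,0)=1$, the first claim follows. Expanding in $W_l$ gives

$$
\mathrm E[R_l\mid X]=q_Z(F_l)+(1+\bar\kappa_l)W_l+O(|Z|^{k+1}+\|W\|^2).
$$

The projector $\Pi$ annihilates the first term, which proves the second claim. ∎

### Proof of Lemma 2.2

**Step 1.** (A determinant that does not vanish.) Let $(\alpha_l,\beta_l)$, $0\le l\le m$, be distinct pairs with $\beta_l>0$. For $T\in\mathbb R$, put $z_l=e^{\alpha_l+\beta_lT}$ and $F_l=z_l/(1+z_l)$. Let $h,g\in\mathbb R^{m+1}$ satisfy $h_0=g_0=0$ and $(h,g)\ne0$. Let $\mathcal D(T)$ be the Gram determinant of the $k+1$ vectors

$$
(1)_l,\quad(F_l)_l,\quad\dots,\quad(F_l^{k-1})_l,\quad h+Tg.
$$

We claim that the real analytic function $\mathcal D$ is not identically zero.

Suppose that it is. Except at finitely many $T$, the $F_l$ are distinct, so $h_l+Tg_l=q_T(F_l)$ for a polynomial $q_T$ of degree below $k$. Its divided difference over any set $L$ of $k+1$ indices vanishes. Since $F_l-F_{l'}=(z_l-z_{l'})/\{(1+z_l)(1+z_{l'})\}$, this means

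$$
\sum_{l\in L}(h_l+Tg_l)f_l(T)=0,\qquad f_l=\frac{(1+z_l)^{k-1}}{\prod_{l'\in L\setminus\{l\}}(z_l-z_{l'})}.\tag{A.1}
$$

The same identity for a constant polynomial gives $\sum_{l\in L}f_l=0$. Among $k^2+1$ slopes, we can choose $k+1$ that are either all equal or all distinct.

If they are equal, write $z_l=e^{\alpha_l}z$ with $z=e^{\beta T}$. The functions $z^i$ and $Tz^i$, $0\le i<k$, are linearly independent. Thus (A.1) implies

$$
\sum_{l\in L}\frac{h_le^{i\alpha_l}}{\prod_{l'\in L\setminus\{l\}}(e^{\alpha_l}-e^{\alpha_{l'}})}=0,\qquad 0\le i<k,
$$

and likewise for $g$. This Vandermonde system has rank $k$, and constant vectors solve it. Hence $h$ and $g$ are constant on $L$.

If the slopes are distinct, list $L$ as $l_0,\dots,l_k$ in decreasing order of slope. As $T\to-\infty$,

$$
|f_{l_i}|\sim z_{l_i}^{-i}\prod_{i'>i}z_{l_{i'}}^{-1},\qquad
\left|\frac{f_{l_{i+1}}}{f_{l_i}}\right|\sim\left(\frac{z_{l_i}}{z_{l_{i+1}}}\right)^i.
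$$

The last ratio decays exponentially for $i\ge1$. Subtract $(h_{l_0}+Tg_{l_0})\sum_lf_l=0$ from (A.1). What remains is a combination of $f_{l_1},\dots,f_{l_k}$ with affine coefficients, and these coefficients must vanish one after another. Again $h$ and $g$ are constant on $L$.

In both cases $q_T$ takes the same value at $k+1$ points, so it is constant. Its value is $h_0+Tg_0=0$. Thus $h=g=0$, a contradiction.

**Step 2.** (Uniformity.) For fixed $K$, let $\mathcal C$ be the set of $(\alpha,\beta,h,g)$ such that $\beta\in[c_1/2,2C_1]^{m+1}$, $h_0=g_0=0$, $\|h\|^2+\|g\|^2=1$, and $\alpha+T\beta\in\mathcal T$ for some $|T|\le K$. This set is compact, and Step 1 applies to each of its elements. We have

$$
\sup_{\mathcal C}\ \operatorname{Leb}\{T\in[-K,K]:\mathcal D(T)\le\gamma\}\to0\quad\text{as }\gamma\downarrow0.\tag{A.2}
$$

Otherwise, a convergent subsequence and the reverse Fatou lemma would produce an element of $\mathcal C$ whose determinant vanishes on a set of positive measure. Analyticity and Step 1 exclude this.

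**Step 3.** (Integration.) Put $T=\nu'X$ and $X^\perp=X-T\nu$. Then $U=\alpha+T\beta$ and $GX=h+Tg$, where $\alpha$ and $h$ are functions of $X^\perp$, and $\beta$ and $g$ are nonrandom. If the error of $(b,H)$ is small, then $\beta\in[c_1/2,2C_1]^{m+1}$.

Fix $\varepsilon>0$. The gaps between true indices are at least $c_1\delta/m$. Choose $K\ge2m/(c_1\delta)$ large, and then the permitted error of $(b,H)$ small. By Chebyshev's inequality, the event $\{U\in\mathcal T,\ |T|\le K\}$ has probability at least $1-\varepsilon$. On this event,

$$
\mathcal D(T)\le(m+1)^k\|\Pi GX\|^2,\qquad \|GX\|^2\le(1+K^2)(\|h\|^2+\|g\|^2).
$$

Condition on $X^\perp$ and normalize $(h,g)$, the case $(h,g)=0$ being trivial. By (A.2) and the density bound in Assumption 2.3, there is $c_\varepsilon>0$ such that $\|\Pi GX\|^2\ge c_\varepsilon\|GX\|^2$ outside an event of probability $2\varepsilon$. Assumption 2.1 and the Cauchy–Schwarz inequality now give

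$$
\mathrm E\|\Pi GX\|^2\ge c_\varepsilon(c_1-C\sqrt\varepsilon)\|G\|^2,
$$

where $C$ depends only on $C_1$. Take $\varepsilon$ small. ∎

### Proof of Theorem 2.1

Write $\mu=\mu_n$, $\rho=\rho_n$, $\epsilon=n^{-\eta/6}$ and $\Omega^t=\Theta-H^t$. Note that $\epsilon^k\le1/n$. Rounding changes a contrast by at most $2C_1/n$, so it suffices to treat the rounded pairs.

We apply Lemma C.1 conditionally on earlier folds. We apply Hoeffding's inequality conditionally also on the covariates of the current fold. Constants are chosen so that each application fails with probability $O(a_n^{-6})$. There are $O(a_n^4)$ applications, so all their conclusions hold together with probability $1-o(1)$.

**Step 1.** (Initial rate.) The population logistic loss exceeds its minimum by at least $c\|\theta-\theta_u\|^2$ on $\{\|\theta\|\le C_1\}$. To see this, restrict its Taylor remainder to the event $|X'\theta|\vee|X'\theta_u|\le C$. For large $C$, Assumption 2.1 shows that this event carries at least half of $\mathrm E\{X'(\theta-\theta_u)\}^2$.

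Let $L_n=C_1n^{(1-\eta)/2}$, so that every $\theta_u$ is feasible. By symmetrization and contraction, the supremum of $|(\mathbb E_0-\mathrm E)\log(1+e^{X'\theta})|$ over the feasible set has expectation $O(L_n\mu)$. This supremum does not involve $u$. By Lemma C.1(i), the linear part of the loss deviates by $O(L_n\mu)$, uniformly over the grid of thresholds. Markov's inequality gives, with probability $1-o(1)$,

$$
\max_u\|\widetilde\theta_u-\theta_u\|^2\lesssim L_n\mu\log n=n^{-\eta/2+o(1)}.
$$

Consequently, for $t=0$,

$$
\|b-\theta_{u_0}\|+\|\Omega^t\|\le n^{-\eta/5}.\tag{A.3}
$$

Whenever (A.3) holds, Lemma 2.2 applies. Moreover, sub-Gaussian tails give $\max_i(|Z_i|+\|W_i\|)\le\epsilon$ on a subsequent fold, except with probability $O(a_n^{-6})$.

**Step 2.** (Refinement of the shapes.) Suppose that (A.3) holds at $t-1$. On $I_t$, write

$$
\Pi R=\Pi\Omega^{t-1}X+e+d,\qquad e=\Pi(R-\mathrm E[R\mid X]).
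$$

Lemmas 2.1 and C.1(i) give, for sufficiently large $A$,

$$
D^2:=\mathbb E_t\|d\|^2\lesssim n^{-2}+\epsilon^2\|\Omega^{t-1}\|^2,\qquad
\|\mathbb E_t[e\otimes X]\|_\infty\le A\mu/2.
$$

Let $S$ be the set of entries of $\Theta$ that exceed $\mu$ in absolute value. Then $\mu|S|+\|\Theta_{S^c}\|_1\le m\rho$, and

$$
\|\Theta\|_1-\|H^t\|_1\le2\sqrt{|S|}\,\|\Omega^t\|-\|\Omega^t\|_1+2m\rho.
$$

Compare the objective at $H^t$ with its value at $\Theta$, and use $|d'x|\le\|d\|^2+\|x\|^2/4$. This gives

$$
\tfrac14\mathbb E_t\|\Pi\Omega^tX\|^2+\tfrac12A\mu\|\Omega^t\|_1\le Q:=D^2+C\sqrt{\mu\rho}\,\|\Omega^t\|+C\mu\rho.
$$

By Lemma C.1(ii), $\|\Omega^t\|^2\lesssim Q+Q^2$. We have $D=o(1)$ and $\mu\rho\le2L_n\mu=n^{-\eta/2+o(1)}$. We can therefore absorb the terms containing $\|\Omega^t\|$ and obtain

$$
\|\Omega^t\|^2+\mu\|\Omega^t\|_1\lesssim\mu\rho+n^{-2}+\epsilon^2\|\Omega^{t-1}\|^2.
$$

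Thus (A.3) holds at $t$. After $k$ iterations, $\Omega:=\Omega^k$ satisfies

$$
\|\Omega\|^2+\mu\|\Omega\|_1\lesssim\mu\rho+n^{-2}.\tag{A.4}
$$

**Step 3.** (Size of the weights.) Let $t>k$. By Lemma 2.2, the self-adjoint operator $\mathcal JG=\mathrm E[(\Pi GX)\otimes X]$ on $\mathcal H$ has a bounded inverse. Put $w^*=\Pi(\mathcal J^{-1}\Gamma^t)X$, so that $\mathrm E[w^*\otimes X]=\Gamma^t$. Lemma C.1(i) shows that $w^*$ satisfies (2.1) when $A$ is large. It also gives

$$
\mathbb E_t\|w\|^4\le\mathbb E_t\|w^*\|^4\le C\|\Gamma^t\|^4,\qquad \max_j\mathbb E_tX_j^4\le C,\tag{A.5}
$$

with $C$ independent of $A$. The weights do not depend on the outcomes in $I_t$.

**Step 4.** (Contraction of the corrections.) If $\Gamma^t=0$, all later weights vanish, so assume otherwise. Put $B^t=\mathbb E_t[(w\circ\bar\kappa)\otimes X]$. By Hoeffding's inequality and (A.5), for large $A$,

$$
\|\mathbb E_t[(w\circ\kappa)\otimes X]-B^t\|_\infty\le\tfrac12A\mu\|\Gamma^t\|.
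$$

The thresholding rule therefore implies

$$
\|B^t+\Gamma^{t+1}\|_\infty\le\tfrac32A\mu\|\Gamma^t\|,\qquad
A\mu\|\Gamma^t\|\,\|\Gamma^{t+1}\|_1\le\|\Gamma^{t+1}\|^2.\tag{A.6}
$$

On the support of $\Gamma^{t+1}$, the entries of $-B^t$ have the same signs as those of $\Gamma^{t+1}$ and at least half their size. Using $\max_i\|\bar\kappa_i\|\lesssim\epsilon$, (A.5), Lemma C.1(ii) and (A.6), we get

$$
\begin{aligned}
\tfrac12\|\Gamma^{t+1}\|^2
&\le\big|\mathbb E_t[(w\circ\bar\kappa)'\Gamma^{t+1}X]\big|\\
&\lesssim\epsilon\|\Gamma^t\|\big(\|\Gamma^{t+1}\|+\mu\|\Gamma^{t+1}\|_1\big)\\
&\lesssim\epsilon\|\Gamma^t\|\,\|\Gamma^{t+1}\|+\epsilon\|\Gamma^{t+1}\|^2.
\end{aligned}
$$

Hence $\|\Gamma^{t+1}\|\lesssim\epsilon\|\Gamma^t\|$. In particular, $\|\Gamma^{2k+1}\|\lesssim1/n$.

**Step 5.** (Linearization.) Since $w=\Pi w$, Lemma 2.1 gives

$$
\mathbb E_t[w'R]=\mathbb E_t[w'e]+\langle\mathbb E_t[w\otimes X]+B^t,\Omega\rangle+O\big(\|\Gamma^t\|(n^{-1}+\|\Omega\|^2)\big).
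$$

The remainder was bounded using (A.5) and $\mathbb E_t\|W\|^4\lesssim\|\Omega\|^4$, which follows from Lemma C.1(i). By (2.1), (A.4) and (A.6),

$$
\mathbb E_t[w'R]=\mathbb E_t[w'e]+\langle\Gamma^t-\Gamma^{t+1},\Omega\rangle+O(\mu\rho+n^{-1}).
$$

Sum over $t=k+1,\dots,2k$. The inner products telescope to $\Omega_{mj}+O(1/n)$. For $t\ge k+2$, Hoeffding's inequality gives $|\mathbb E_t[w'e]|\lesssim\mu\|\Gamma^t\|\lesssim\mu\epsilon$. Finally, $H^k_{mj}+\Omega_{mj}=\vartheta_{\iota j}$ and $1/n\le\mu\epsilon$. This proves the expansion.

**Step 6.** (Variances.) The upper bound follows from $|\psi_i|\lesssim\|w_i\|$ and (A.5).

For the lower bound, the thresholds divide the line into $m+2$ cells. When $U_i\in\mathcal T$ and $|Z_i|+\|W_i\|\le\epsilon$, every cell has conditional probability at least $c$. As $Y_i$ crosses $u_l$, the variable $w_i'R_i$ changes by at least $|w_{il}|$. Its conditional variance is therefore at least $c\|w_i\|^2$. This also holds when $U_i\notin\mathcal T$, since then $w_i=0$. By (2.1),

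$$
1-A\mu\le\mathbb E_{k+1}[w_mX_j]\lesssim(\mathbb E_{k+1}\|w\|^2)^{1/2}.
$$

Thus $\sigma_{\iota j}\ge c$. ∎

### Proof of Corollary 2.1

The bound (A.5) for $t=k+1$ holds on an $\mathcal F$-measurable event of probability $1-o(1)$. On this event, each $\sqrt N\,\mathbb E_{k+1}[\psi_{\iota j}]$ is conditionally sub-Gaussian with a bounded constant. Take a union bound over $\tilde p$ variables for the first claim, and over at most $(n+1)^2p$ variables for the second. Then apply Theorem 2.1 and (2.2). ∎

### Proof of Corollary 2.2

Condition on $\mathcal F$, and work on the event where (A.5), the variance bounds and the bound on $|Z_i|+\|W_i\|$ hold for $I_{k+1}$. Let $S$ be the finite vector with coordinates $\sqrt N\,\mathbb E_{k+1}[\psi_{\iota j}]/\sigma_{\iota j}$, indexed by rounded pairs and $j\in J$. Let $\mathcal N$ be centered Gaussian with the same conditional covariance.

By (A.5), the standardized scores have bounded average third and fourth moments and are bounded by $Cn^{1/4}$. Lemma C.2(i) shows that the Kolmogorov distance between $\|S\|_\infty$ and $\|\mathcal N\|_\infty$ is $O\{(n^{-1/2}\log^7a_n)^{1/6}\}=o(1)$.

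Next, $|\widehat\psi_i-\psi_i|\lesssim\epsilon\|w_i\|$. For any two indices, with weights $w$ and $\widetilde w$, (A.5) bounds $\mathbb E_{k+1}[\|w\|^2\|\widetilde w\|^2]$. Hoeffding's inequality and a union bound show that the empirical second moments of the $\widehat\psi$'s differ from the average conditional covariances of the $\psi$'s by $O(\epsilon+\mu)$, uniformly, with probability $1-o(1)$.

By Lemma C.2(ii), the bootstrap distribution function is then uniformly within $o(1)$ of that of $\|\mathcal N\|_\infty$. So $c_\alpha$ lies between the $1-\alpha-o(1)$ and $1-\alpha+o(1)$ quantiles of the latter, which are $\mathcal F$-measurable.

Finally, by Theorem 2.1, the maximal studentized error differs from $\|S\|_\infty$ by at most

$$
C\sqrt{\log a_n}\,(\rho+\epsilon+\mu)=o(1/\sqrt{\log a_n})
$$

with probability $1-o(1)$. Lemma C.2(iii) shows that this difference changes the coverage by $o(1)$. ∎

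## Appendix B. Proofs for Section 3

The constructions hide a weak latent variable among many covariates. The use of a random support follows [7]. Let $p\ge n^3$, $p'\ge p/3$ and $1\le d\le n$. Let $\pi$ be the standard normal or the Rademacher law. For $B\in\mathbb R^d$, put $\xi=d^{-1/2}\sum_lB_l$.

Let $Q$ be a law of $(O,B)$, with marginal $Q_O$. For a set $S\subset\{1,\dots,p'\}$ of size $d$, let $P_S$ be the law of $(O,\Xi)$ under which $(O,\Xi_S)\sim Q$ and the other coordinates of $\Xi\in\mathbb R^{p'}$ are independent draws from $\pi$.

**Lemma B.1 (Hiding a latent variable).** *Suppose that $Q$ has a density $\ell$ with respect to some product $Q^\circ\otimes\pi^d$. Suppose also that $\ell$ is symmetric in the coordinates of $B$, and that $|\log\ell|\le\omega(1+|\xi|)$. There is an absolute $c_0>0$ such that, if $\omega^2\le c_0\min(1,d\log p/n)$, then*

$$
\mathrm{TV}\big(\operatorname{ave}_SP_S^n,\ (Q_O\otimes\pi^{p'})^n\big)\le Cp^{-1/12}.
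$$

*Proof.* Jensen's inequality gives $\bar\ell:=\int\ell\,d\pi^d\ge e^{-2\omega}$. The density of $Q$ with respect to $Q_O\otimes\pi^d$ is $L=\ell/\bar\ell$. Since $\xi$ is sub-Gaussian under $\pi^d$,

$$
\int(L-1)^2\,d(Q_O\otimes\pi^d)\le e^{2\omega}\int(\ell-1)^2\,d(Q^\circ\otimes\pi^d)\le C\omega^2.
$$

As in [13], take the Hoeffding decomposition [15] of $L-1$ in $B$, conditionally on $O$. It has no constant term, and components of the same order have equal norms. A set of $i$ coordinates carries the fraction $\binom it/\binom dt\le i/d$ of the squared norm of order $t\ge1$. Hence, under $Q_O\otimes\pi^{p'}$ and for small $c_0$,

$$
\mathrm E[L_SL_{S'}]\le1+C\omega^2|S\cap S'|/d\le p^{|S\cap S'|/(6n)},
$$

where $L_S=L(O,\Xi_S)$. For independent uniform sets $S$ and $S'$, one plus the chi-squared divergence of the mixture is therefore at most

$$
\mathrm E\,p^{|S\cap S'|/6}\le(1+p^{1/6}d/p')^d\le\exp(3p^{-1/6}).
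$$

The claim follows. ∎

### Proof of Theorem 3.1

**Step 1.** (Common design.) Take $X=(1,D,V,\Xi)$, where $D$ consists of $\tilde p$ independent Rademacher variables, and $V$ is uniform on $[-1/3,1/3]$ and independent of $D$. Put $O=(Y,D,V)$ and $p'=p-\tilde p-2$. We specify the law of $Y$ through the logit of its conditional distribution function at $y\in\mathbb R$. Except in Step 5, $Q^\circ$ has logit $y+V$. With $f=\Lambda'$, we use repeatedly

$$
|\log f(x+z)-\log f(x)|\le|z|,\qquad |f^{(i)}(x+z)|\le C_ie^{|z|}f(x).\tag{B.1}
$$

The laws $P_S$ in Steps 2–4 belong to $\mathcal P_n(s,r)$, for the following reasons.

- Their coefficient paths are bounded and Lipschitz, with at most $d+3$ nonzero coordinates. Their logits have derivative at least $3/4$ in $y$.
- The coefficient of $V$ is one, and the conditional density of $V$ is at most $6$.
- The support of the covariates is a product set, and Assumption 2.5 holds with the constant $1/3$.
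- The covariate law either has density in $[1/2,2]$ with respect to the product law, or is obtained by adding a vector of small norm times $D_1$ to conditionally independent centered coordinates. In both cases Assumption 2.1 holds with absolute constants.

The target never depends on $S$. An estimator with error below half the separation between hypotheses identifies the hypothesis. By Lemma B.1, it therefore suffices to bound the error of tests between the laws $Q_O^n$.

**Step 2.** (Levels.) Let $\pi$ be normal, $d=s-3$, and $\epsilon^2=cd\log p/n$ with $c$ small. Under $Q^\pm$, let $B$ given $(D,V)$ be $N(\pm\epsilon D_1d^{-1/2}\mathbf 1,I_d)$, and take the logit

$$
y+V+\epsilon(\xi\mp\epsilon D_1).
$$

Only the intercept varies with $y$. By (B.1), Lemma B.1 applies with $\omega=C\epsilon$. Under either sign, $\xi\mp\epsilon D_1$ is standard normal and independent of $(D,V)$, so $Q_O^+=Q_O^-$. The coefficient of $D_1$ is $\mp\epsilon^2$. This proves (i).

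**Step 3.** (Rates for shapes.) For $|\Delta|\le1$, let

$$
\Phi(\Delta)=\partial_y\Lambda\{y+V+\Delta\Lambda(y)\}.
$$

By (B.1), $\Phi(\Delta)/f(y+V)$ is bounded above and away from zero, and its first three derivatives in $\Delta$ are bounded.

First compare $\Delta=0$ with the hypotheses $\Delta=\tau D_j$, $j\le\tilde p$, with $\Xi$ independent of $O$. Each has chi-squared divergence $O(\tau^2)$ per observation. The targets are separated by $\tau\{\Lambda(1)-\Lambda(0)\}>\tau/5$. Lemma C.3, with $\tau=c\sqrt{\log(2\tilde p)/n}$, gives the first term in (ii).

For the second term, let $\pi$ be Rademacher, $\gamma=c\mu_n$ and $d=\min\{r-3,\lfloor1/(2\gamma)\rfloor\}$. Under $Q^\pm$, let the $B_l$ be conditionally independent signs with mean $\pm\gamma D_1$. Give $Y$ the density $\Phi(\Delta)$, where

$$
\Delta=\gamma\sum_{l=1}^d(B_l\mp\gamma D_1).
$$

Then $|\Delta|\le1$, and $d+2\le r$ curves are nonconstant. Lemma B.1 applies with $\omega=C\gamma\sqrt d$.

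Given $(D,V)$, the first two moments of $\Delta$ agree under the two signs. Its third absolute moment is $O\{(d\gamma^2)^{3/2}\}=O(\gamma^{3/2})$. A Taylor expansion of $\Phi$ gives $\chi^2(Q_O^+\|Q_O^-)=O(\gamma^3)=o(1/n)$. The two targets differ by at least a constant times $d\gamma^2\gtrsim\min(r\mu_n^2,\mu_n)$. Taking the larger of the two bounds proves (ii).

**Step 4.** (Almost linear sparsity.) Let $\pi$ be normal, with density $\phi$, and put

$$
d=s-3,\qquad \epsilon^2=\frac{d}{n\log n},\qquad \tau=10M\sqrt{\log(2\tilde p)/n}.
$$

Then $\epsilon\to0$, $\epsilon=n^{-o(1)}$ and $\tau=n^{-1/2+o(1)}$. Fix an integer $k$, to be chosen in terms of $M$.

For $|v|\le1/3$, put $x=\Lambda(y+v)$ and $\zeta=e^{-v}-1$. Then $|\zeta|<0.4$ and $\Lambda(y)=e^{-v}x/(1+\zeta x)$. Truncate this geometric series at degree $k-1$ in $x$. The remainder and its derivative in $x$ are at most $C2^{-k}$ on $[0,1]$, with $C$ absolute. The ratio $\Lambda^{(i)}/\Lambda'$ is a polynomial in $\Lambda$ of exact degree $i-1$. Hence there are bounded functions $b_1(v),\dots,b_k(v)$ such that

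$$
\Big|\partial_y\Big\{\Lambda(y)f(y+v)-\sum_{i=1}^kb_i(v)\Lambda^{(i)}(y+v)\Big\}\Big|\le C2^{-k}f(y+v).\tag{B.2}
$$

Choose bounded functions $\chi_i$ with $\int\chi_i(z)z^l\phi(z)\,dz=i!\,1\{l=i\}$ for $0\le l\le i$. Suitably scaled orthogonal polynomials for the weight $\phi$ on $[-1,1]$, extended by zero, have this property. Define

$$
g(z,v)=\sum_{i=1}^kb_i(v)\epsilon^{-i}\chi_i(z).
$$

For large $n$, we have $\tau\|g\|_\infty\le\epsilon$.

Under $Q^0$, let $B\sim\pi^d$ be independent of $(D,V)$, and take the logit $y+V+\epsilon\xi$. Under $Q^j$, let $B$ have conditional density $1-\tau D_jg(\xi,V)$ with respect to $\pi^d$, and take the logit

$$
y+V+\tau\Lambda(y)D_j+\epsilon\xi.
$$

At most two curves are nonconstant. Lemma B.1 applies to all these laws with $\omega=C\epsilon$.

Let $q_j$ be the density of $Y$ given $(D,V)$ under $Q^j$. Expanding $f$ to order $i$ in the $i$th term of $g$, and using (B.1), gives

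$$
\int f(t+\epsilon z)g(z,v)\phi(z)\,dz=\sum_{i=1}^kb_i(v)f^{(i)}(t)+O_k(\epsilon)f(t).
$$

Expanding next in $\tau$, we obtain

$$
q_j-q_0=\tau D_j\,\partial_y\Big\{\Lambda(y)f(y+V)-\sum_{i=1}^kb_i(V)\Lambda^{(i)}(y+V)\Big\}+O_k\{\tau(\tau+\epsilon)\}f(y+V).
$$

Also, $q_0\ge e^{-\epsilon}f(y+V)$ by Jensen's inequality. Thus (B.2) implies

$$
n\chi^2(Q_O^j\|Q_O^0)\le CM^2\{4^{-k}+o(1)\}\log(2\tilde p).
$$

Choose $k$ large enough for Lemma C.3 to apply. The targets are separated by more than $\tau/5$, which proves (iii).

**Step 5.** (No relevant continuous direction.) Take $d$ and $\epsilon$ as in Step 2. Let $Q^\circ$ have logit $y+D_1$. Under $Q$, let $B$ be standard normal and independent of $(D,V)$, and take the logit $y+D_1+\epsilon\xi$. The coefficient of $D_1$ is constant under every $P_S$.

By Lemma B.1, the mixture cannot be distinguished from $(Q_O\otimes\pi^{p'})^n$. The law $Q_O\otimes\pi^{p'}$ has logit $G(y+D_1)$, where, uniformly on $[-1,2]$,

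$$
G(x)=\Lambda^{-1}\{\mathrm E\Lambda(x+\epsilon\xi)\}=x+\tfrac12\epsilon^2\{1-2\Lambda(x)\}+O(\epsilon^4),\qquad G'(x)=1+O(\epsilon^2).
$$

Because $D_1$ is binary, this law also satisfies (1.1), with $\theta_{u2}=\{G(u+1)-G(u-1)\}/2$. It and the laws $P_S$ satisfy Assumptions 2.1, 2.2, 2.4 and 2.5. Its contrast is

$$
\theta_{12}-\theta_{02}=\tfrac12\epsilon^2\{\Lambda(1)-\Lambda(-1)-\Lambda(2)+\Lambda(0)\}+O(\epsilon^4).
$$

The expression in braces exceeds $0.08$. This proves (iv). ∎

### Proof of Corollary 3.1

Sufficiency follows from Corollary 2.1. If the condition fails, then $s\wedge\lfloor n/\log p\rfloor=n^{1-o(1)}$ along a subsequence. Along it, apply Theorem 3.1(iii) with this sparsity, $r=4$ and $\tilde p=\lfloor p/2\rfloor$. ∎

## Appendix C. Probabilistic Tools

**Lemma C.1 (Concentration on a fold).** *Each of the following holds with probability $1-O(a_n^{-6})$.*

*(i) If $\mathrm P(|\xi|>x)\le Ce^{-c\sqrt x}$ for all $x>0$, then $|(\mathbb E_t-\mathrm E)\xi|\lesssim\mu_n$. This covers variables dominated by a product of at most four sub-Gaussian factors.*

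*(ii) If $(b,H)$ is fixed and satisfies the conditions of Lemma 2.2, then for all $G\in\mathcal H$,*

$$
\mathbb E_t\|\Pi GX\|^2\ge c\|G\|^2-C\mu_n^2\|G\|_1^2,\qquad
\mathbb E_t\|GX\|^2\le C(\|G\|+\mu_n\|G\|_1)^2.
$$

*Proof.* For (i), truncate at $C\log^2a_n$ and apply Bernstein's inequality. The resulting deviation is $O(\mu_n+\log^3a_n/n)=O(\mu_n)$.

For (ii), we use the standard argument of [19]. Both quadratic forms are uniformly sub-exponential for unit $G$. Fix a small $\gamma>0$, and let $d=\lceil c_\gamma\mu_n^{-2}\rceil$. By Bernstein's inequality and a net argument, their empirical and population versions differ in operator norm by at most $\gamma$ on every set of $2d$ entries, with probability $1-O(e^{-cn})$.

Split any $G$ into blocks of $d$ entries in decreasing order of magnitude. The norms of the blocks sum to at most $\|G\|+d^{-1/2}\|G\|_1$. The deviation at $G$ is therefore at most $\gamma(\|G\|+d^{-1/2}\|G\|_1)^2$. Now use Lemma 2.2 and Assumption 2.1. ∎

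The remaining statements are quoted from the literature. Their constants are absolute.

**Lemma C.2 (Gaussian approximation and comparison).** *Let $\mathcal N\in\mathbb R^d$, $d\ge3$, be centered Gaussian with unit variances.*

*(i) [10, Proposition 2.1]. Let $\xi_1,\dots,\xi_N$ be independent centered vectors such that $S=N^{-1/2}\sum_i\xi_i$ has the covariance of $\mathcal N$. Suppose that, for some $B\ge1$ and all $i,j$, we have $\mathrm Ee^{|\xi_{ij}|/B}\le2$ and $N^{-1}\sum_i\mathrm E|\xi_{ij}|^{2+l}\le B^l$ for $l=1,2$. Then the Kolmogorov distance between $\|S\|_\infty$ and $\|\mathcal N\|_\infty$ is at most $C\{B^2\log^7(dN)/N\}^{1/6}$.*

*(ii) [9, Theorem 2]. If another centered Gaussian vector has covariance within $\Delta$ of that of $\mathcal N$ entrywise, then the Kolmogorov distance between their maximum norms is at most $C\Delta^{1/3}\{1\vee\log(2d/\Delta)\}^{2/3}$.*

*(iii) [10, Lemma A.1]. For all $x$ and $\gamma>0$, $\mathrm P(|\|\mathcal N\|_\infty-x|\le\gamma)\le C\gamma\sqrt{\log d}$.*

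**Lemma C.3 (Testing; [23, Theorems 2.2 and 2.5]).** *There is $c_*>0$ with the following property. If $\tilde p\ge1$ and $\mathrm{KL}(P_j\|P_0)\le c_*\log(2\tilde p)$ for $j=1,\dots,\tilde p$, then every test between $P_0,\dots,P_{\tilde p}$ errs with probability at least $0.4$ under some hypothesis.*

We apply this lemma together with $\mathrm{KL}(P^n\|Q^n)\le n\chi^2(P\|Q)$.
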